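\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb, hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\tcrn}{t_{\mathrm{crn}}}

\title{A Converse to the One-Shot Coupling Theorem\\ for Averaged Random Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-shot coupling turns the contraction of two copies of a Markov chain, run with common random numbers, into a total variation bound. We prove a converse for chains driven by averaged functions. This class includes noisy gradient, projected and proximal iterations for convex losses. Neither strong convexity nor reversibility is assumed. If the random function is bounded and the coalescing condition holds, then in every dimension the contraction time is at most the square of the mixing time, up to logarithmic factors and the averaging constant. The exponent two is optimal: we construct a projected stochastic gradient iteration in $\R^3$, with convex losses, that mixes in $O(m\log m)$ steps but needs order $m^2$ steps to contract. For Gaussian noise we remove the boundedness assumption and bound the contraction rate through the $L^2$ relaxation time $\tau$. If the function is non-random and the noise is isotropic, the contraction time scale is $O(\tau^2)$ independently of the dimension, and $O(\tau^{3/2})$ for functions of gradient type. For such non-random functions, the existence of a stationary distribution already forces geometric contraction.
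\end{abstract}

\tableofcontents

\section{Introduction}

When a Markov chain is written as an iterated random function \cite{DF}, two copies can be run with the same random numbers. If they approach each other, a single attempt to make them meet gives a bound in total variation distance. This is one-shot coupling \cite{RR, MS}. Sixta and Rosenthal \cite{SR} reduced the method to a contraction condition and a coalescing condition. Their examples suggest that it gives tight rates and scales well with dimension.

The coalescing condition concerns one transition and is often easy to check. The contraction condition is the substantial assumption. To know whether the method is tight, we must therefore ask the reverse question. If a chain converges quickly, do common random numbers have to contract quickly?

Without further structure they do not. Common random numbers can fail for ergodic autoregressions \cite{DT}, and even the best Markovian coupling can be inefficient \cite{BK}. Optimality results are available for monotone chains \cite{SR2}. For other chains, the usual sufficient conditions control a product of local Lipschitz constants \cite{St, QH} or, for diffusions, the smallest curvature along the path \cite{AJLR, CFG, Mo}. Such conditions lose their force when at most points some direction is not contracted, as happens for the projection onto a high-dimensional cube.

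In this paper we answer the question for \emph{averaged} functions (Definition \ref{def:avg}). Gradient steps on smooth convex functions, projections onto convex sets, proximal maps and their compositions are all averaged. So is the function $(x-\sin x)/2$ in the non-linear example of \cite{SR}. The closest earlier work on this class concerns the laws of the chain. Hermer, Luke and Sturm \cite{HLS} obtain Wasserstein rates from a metric subregularity condition. Altschuler and Talwar \cite{AT} find the mixing time of the projected Langevin algorithm by the shifted divergence method of \cite{FMTT}. We go in the other direction, from convergence of the laws to contraction of the paths. We know of no earlier bound of this kind for averaged functions.

Section \ref{sec:converse} contains the Converse Theorem \ref{thm:converse}. For bounded averaged functions that satisfy the coalescing condition, it shows that the contraction time lies between the mixing time and its square, up to logarithmic factors and the averaging constant. Section \ref{sec:gauss} treats unbounded functions with Gaussian noise. There the Relaxation Theorem \ref{thm:relax} gives rates with no explicit dependence on the dimension, and Theorem \ref{thm:stat} shows that for a non-random function stationarity alone implies contraction. Section \ref{sec:fold} contains the Folding Theorem \ref{thm:fold}, which shows that the square cannot be replaced by a smaller power, even for convex stochastic gradient iterations in three dimensions.

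The longer proofs are collected in the appendix, Section \ref{sec:appendix}.

\section{Background and notation}\label{sec:background}

We consider random-functional autoregressive processes in $\R^d$,
\begin{equation}\label{eq:chain}
X_n=g(\theta_n,X_{n-1})+\xi_n ,
\end{equation}
where $g$ is measurable and the pairs $(\theta_n,\xi_n)$ are i.i.d.\ and independent of the initial values. The transition kernel is $P$, and $\pi$ denotes a stationary distribution. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Total variation distance is $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. The norm of $L^2(\pi)$, and the associated operator norm, is $\|\cdot\|_2$. The letter $c$ denotes positive universal constants.

\subsection{Coupling}

Unless stated otherwise, a second copy $X'_n$ uses the same $(\theta_n,\xi_n)$, and $\Delta_n=X_n-X'_n$. We write $E_{x,x'}$ when $X_0=x$ and $X'_0=x'$.

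\begin{defn}[Mixing time and contraction time]
\begin{align*}
\tmix&=\min\{n:\ \|P^n(x,\cdot)-P^n(x',\cdot)\|\le \tfrac12 \text{ for all } x,x'\},\\
\tcrn&=\min\{n:\ E_{x,x'}|\Delta_n|\le \tfrac12|x-x'| \text{ for all } x,x'\}.
\end{align*}
\end{defn}

The \emph{coalescing condition} holds with constant $C$ if
\begin{equation}\label{eq:coal}
\|P(x,\cdot)-P(x',\cdot)\|\le C|x-x'|\qquad\text{for all }x,x'.
\end{equation}
Conditioning on time $n$ then gives the one-shot bound \cite{RR, MS, SR},
\begin{equation}\label{eq:oneshot}
\|\mathcal L(X_{n+1})-\mathcal L(X'_{n+1})\|\le C\,E|\Delta_n| .
\end{equation}

\subsection{Averaged functions}

\begin{defn}[Averaged function]\label{def:avg}
Let $\kappa\ge1$. A function $g$ is \emph{averaged with constant $\kappa$} if for all $x,y$,
\begin{equation}\label{eq:avg}
|(x-y)-(g(x)-g(y))|^2\le\kappa^2\big(|x-y|^2-|g(x)-g(y)|^2\big).
\end{equation}
The chain \eqref{eq:chain} is averaged with constant $\kappa$ if every $g(\theta,\cdot)$ is.
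\end{defn}

Equivalently, $g=(1-\alpha)\mathrm{Id}+\alpha h$, where $h$ is $1$-Lipschitz and $\alpha=\kappa^2/(1+\kappa^2)$; see Chapter 4 of \cite{BC}. In particular $|\Delta_n|$ never increases. No strict contraction is implied, since translations are averaged.

\begin{defn}[Gradient type]
A function is of \emph{gradient type} if it equals $p_2\circ p_1$, where each $p_i$ is the gradient of a convex function on $\R^d$ and is $1$-Lipschitz.
\end{defn}

Examples of $p_i$ are the identity, the projection $\Pi_K$ onto a closed convex set $K$, any proximal map, and $x-h\nabla f(x)$ when $f$ is convex and $h\nabla f$ is $1$-Lipschitz. For matrices $A$ and $W$, put $q_A(W)=|W|^2-|A^TW|^2$.

\begin{prop}\label{prop:jac}
The following hold for all matrices $U,W$.
\begin{enumerate}
\item If $g$ is averaged with constant $\kappa$, then almost everywhere its Jacobian $A$ satisfies
\begin{equation}\label{eq:jacavg}
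|W-A^TW|^2\le\kappa^2q_A(W).
\end{equation}
\item If $g$ is of gradient type, then it is averaged with constant $\sqrt2$, and almost everywhere
\begin{equation}\label{eq:sector}
|\langle U,W-A^TW\rangle|\le 2\sqrt{q_A(U)\,q_A(W)}.
\end{equation}
\end{enumerate}
See Section \ref{pf:props} for the proof.
\end{prop}

Sector inequalities such as \eqref{eq:sector} are familiar for products of projections \cite{DD}.

\subsection{Gaussian noise}

We say that the noise is \emph{Gaussian with scale $s>0$} if $\xi_n=sZ_n$, where $Z_n\sim N(0,I_d)$ is independent of $\theta_n$. Then \eqref{eq:coal} holds with $C=1/(s\sqrt{2\pi})$, and $\pi$ has a positive density. Any further additive noise can be absorbed into $g(\theta,\cdot)$. We call $g$ \emph{non-random} if it does not depend on $\theta$.

\begin{defn}[Relaxation time]
$$\tau=\min\{n:\ \|P^nf\|_2\le\tfrac12\|f\|_2\text{ for all }f\in L^2(\pi)\text{ with }\pi(f)=0\}.$$
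\end{defn}

Interpolation between $L^1(\pi)$ and $L^\infty(\pi)$ gives $\tau\le4\tmix$. We write $\sigma^2$ for the largest eigenvalue of the covariance matrix of $\pi$. With Gaussian noise, $\sigma\ge s$.

\begin{prop}\label{prop:gauss}
Suppose that every $g(\theta,\cdot)$ is $1$-Lipschitz and that the noise is Gaussian with scale $s$.
\begin{enumerate}
\item \textup{(\cite{FMTT})} For $k\ge1$ and all $x,y$,
\begin{equation}\label{eq:renyi}
\int\Big(\frac{dP^k(x,\cdot)}{dP^k(y,\cdot)}\Big)^2dP^k(y,\cdot)\le e^{|x-y|^2/(ks^2)}.
\end{equation}
\item If $f\in L^2(\pi)$ is bounded or Lipschitz, then
\begin{equation}\label{eq:smooth}
s^2\|\nabla Pf\|_2^2\le\|f\|_2^2-\|Pf\|_2^2 .
\end{equation}
\item If $g$ is non-random and $\tau<\infty$, then every Lipschitz $f$ satisfies
\begin{equation}\label{eq:poincare}
\Var_\pi f\le\tfrac43\tau s^2\|\nabla f\|_2^2 .
\end{equation}
In particular, $\sigma^2\le\frac43\tau s^2$.
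\end{enumerate}
See Section \ref{pf:props} for the proof.
\end{prop}

\section{The converse to one-shot coupling}\label{sec:converse}

\begin{thm}[Converse Theorem]\label{thm:converse}
Suppose that the chain \eqref{eq:chain} satisfies the following.
\begin{enumerate}
\item \textbf{Averaging condition:} It is averaged with constant $\kappa$.
\item \textbf{Coalescing condition:} Inequality \eqref{eq:coal} holds with constant $C$.
\item \textbf{Bounded range:} All values of $g$ lie in a set of diameter $\varrho$.
\end{enumerate}
Let $L=\lceil\log_2(2+2C\varrho)\rceil$. Then
\begin{equation}\label{eq:converse}
\tmix\le L\,\tcrn+2\qquad\text{and}\qquad \tcrn\le7\kappa^2(L\,\tmix+2)^2 .
\end{equation}
\end{thm}

The first inequality is the One-Shot Coupling Theorem of \cite{SR}, and the second is its converse. The idea is that mixing makes the mean of $\Delta_n$ small, so $\Delta_n$ must either shrink or turn. An averaged function cannot turn a vector without shortening it. The next lemma, a standard computation in fixed point theory, makes this precise.

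\begin{lem}[Cost of turning]\label{lem:turn}
Let $v_0,\dots,v_n$ be vectors or matrices with $|v_k-v_{k-1}|^2\le\kappa^2(|v_{k-1}|^2-|v_k|^2)$ for each $k$. Then for $k\le n$,
$$|v_k-v_0|^2\le\kappa^2n\,(|v_0|^2-|v_n|^2).$$
Consequently, for an averaged chain, $|E_{x,x'}\Delta_N|\le\frac12|x-x'|$ implies
\begin{equation}\label{eq:block}
E_{x,x'}|\Delta_N|^2\le\Big(1-\frac1{4\kappa^2N}\Big)|x-x'|^2 .
\end{equation}
\end{lem}

\begin{proof}
By Cauchy--Schwarz, $|v_k-v_0|^2\le n\sum_{i\le n}|v_i-v_{i-1}|^2$, and the bound on this sum telescopes. For the second claim take $v_k=\Delta_k$ and use $E|\Delta_N-\Delta_0|^2\ge|E\Delta_N-\Delta_0|^2\ge\frac14|x-x'|^2$.
\end{proof}

\begin{proof}[Proof of the Converse Theorem \ref{thm:converse}]
We have $C\varrho\,2^{-L}\le\frac12$. Since $|\Delta_1|\le\varrho$, we get $E|\Delta_{1+L\tcrn}|\le\varrho\,2^{-L}$. The first inequality follows from \eqref{eq:oneshot}.

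For the second, let $N=L\tmix+2$. Use the coalescing condition for the first step and the definition of $\tmix$ for the next $L\tmix$ steps. This gives
$$\|P^{N-1}(x,\cdot)-P^{N-1}(x',\cdot)\|\le C|x-x'|\,2^{-L}.$$
Now $E_{x,x'}\Delta_N$ is the difference of the integrals of $z\mapsto E\,g(\theta,z)$ under these two laws. The range of this function has diameter at most $\varrho$, so $|E_{x,x'}\Delta_N|\le\frac12|x-x'|$. Thus \eqref{eq:block} holds for all $x,x'$. After $\lceil4\kappa^2N\log4\rceil\le7\kappa^2N$ blocks of length $N$, the mean squared distance is at most $\frac14|x-x'|^2$.
\end{proof}

\begin{exmp}[The averaging condition is needed]
Let $g(x)$ be the distance from $x\in\R$ to the nearest integer, and let the noise be standard normal. Then $g$ is bounded and $1$-Lipschitz, and $\tmix=1$. Start two copies at distance $\epsilon$ in one linear piece of $g$. Their distance changes only when a corner of $g$ lies between them, which has probability $O(\epsilon)$ at each step. Letting $\epsilon\to0$ shows that $\tcrn=\infty$. The same mechanism is known for reflected random walks \cite{PW}.
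\end{exmp}

Only means were used in Lemma \ref{lem:turn}. For an averaged chain, a diagnostic that looks only at conditional means therefore controls the whole distribution. The range need not be bounded for this.

\begin{cor}\label{cor:mean}
Suppose that the averaging and coalescing conditions hold and that $\pi$ has a finite covariance matrix $\Sigma$. For $X_0\sim\pi$ and $N\ge1$, let $b_N^2=E\big|E[X_N\mid X_0]-EX_0\big|^2$. Then
$$\int\|P^{kN+1}(x,\cdot)-\pi\|\,\pi(dx)\le C\max\Big\{4b_N,\ \sqrt{2\tr\Sigma}\;e^{-k/(8\kappa^2N)}\Big\}.$$
\end{cor}

\begin{proof}
Let $X_0,X'_0\sim\pi$ be independent, and let $a_k^2=E|\Delta_{kN}|^2$. This sequence is non-increasing and $a_0^2=2\tr\Sigma$. Both copies are stationary, so the conditional mean of $\Delta_{(k+1)N}$ given time $kN$ has $L^2$ norm at most $2b_N$. Lemma \ref{lem:turn} gives $a_k\le2b_N+\kappa\sqrt{N(a_k^2-a_{k+1}^2)}$. Hence $a_{k+1}^2\le(1-1/(4\kappa^2N))a_k^2$ as long as $a_k\ge4b_N$. Finally, the left side is at most $\iint\|P^{kN+1}(x,\cdot)-P^{kN+1}(x',\cdot)\|\,\pi(dx)\pi(dx')$, which is at most $Ca_k$ by \eqref{eq:oneshot}.
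\end{proof}

\section{Autoregressive processes with Gaussian noise}\label{sec:gauss}

When $g$ is unbounded, $\tmix$ is usually infinite. When $\tmix$ is finite, it may grow with the dimension even though the convergence rate does not. We therefore work with the relaxation time in this section.

\subsection{Contraction from the relaxation time}

\begin{thm}[Relaxation Theorem]\label{thm:relax}
Suppose that the chain \eqref{eq:chain} is averaged with constant $\kappa$, has Gaussian noise with scale $s$, and has a stationary distribution with $\tau,\sigma<\infty$. Define
\begin{enumerate}
\item[(a)] $T=\kappa^2\tau^2\log^2(4\sigma/s)$ in general;
\item[(b)] $T=\kappa^2\tau^2$ if $g$ is non-random;
\item[(c)] $T=\tau^{3/2}$ if $g$ is non-random and of gradient type.
\end{enumerate}
Let $n_0=\lceil s^{-2}\max_{z\in\{x,x'\}}\int|z-y|^2\pi(dy)\rceil$. Then for all $n\ge0$,
\begin{equation}\label{eq:relax}
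E_{x,x'}|\Delta_{n_0+n}|^2\le2d\,e^{-cn/T}\,|x-x'|^2 .
\end{equation}
In cases (b) and (c), if $X_0$ and $X'_0$ both have law $\pi$, then
\begin{equation}\label{eq:relaxstat}
E|\Delta_n|^2\le6\,d\,\tau s^2e^{-cn/T}.
\end{equation}
\end{thm}

Consider a family of chains in case (b) whose dimension grows while $\kappa$ and $\tau$ stay bounded. By \eqref{eq:oneshot} and \eqref{eq:relax}, one-shot coupling has a geometric rate that stays bounded away from one. Bounds from single-step drift and minorization lack this property even for the autoregressive normal process \cite{QH2}.

Lemma \ref{lem:turn} cannot simply be iterated here. The relaxation time controls a fixed direction at a typical point, but the direction of $\Delta_n$ depends on the position of the chain. We handle all directions at once by using matrix-valued functions.

Let $A_k$ be the Jacobian of $g(\theta_k,\cdot)$ at $X_{k-1}$, taken to be $I_d$ where it does not exist. Let $J_n=A_n\cdots A_1$, and let $\bar J_n$ be its mean when $X_0\sim\pi$. On $L^2(\pi;\R^{d\times d})$ define
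$$\T M(x)=E[A_1^TM(X_1)A_1\mid X_0=x].$$
Then $\T^nM(x)=E[J_n^TM(X_n)J_n\mid X_0=x]$ and $\|\T\|_2\le1$. For reversible diffusions, the corresponding operator on vector fields underlies the method of Helffer and Sj\"ostrand \cite{HS}. Here $\T$ need not be self-adjoint, and $\pi$ is not known explicitly.

The proof of the theorem rests on four lemmas, all stated under its hypotheses. In case (a) set $N=1+\tau\lceil\log_2(2\sigma/s)\rceil$. In cases (b) and (c) set $N=6\tau$.

\begin{lem}[Mean of the Jacobian]\label{lem:mean}
For every matrix $B$ there is $k\in\{1,\dots,N\}$ with $|\bar J_k^TB|\le\frac12|B|$. See Section \ref{pf:mean} for the proof.
\end{lem}

\begin{lem}[Contraction for averaged functions]\label{lem:square}
We have $\|\T^N\|_2^2\le1-1/(800\kappa^2N)$. See Section \ref{pf:square} for the proof.
\end{lem}

\begin{lem}[Contraction for gradient type]\label{lem:grad}
In case (c), $\|\T^{2N}\|_2^2\le1-1/(100\sqrt N)$. See Section \ref{pf:grad} for the proof.
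\end{lem}

\begin{lem}[Initial condition]\label{lem:init}
We have $E_{x,x'}|\Delta_{n_0+n}|^2\le\sqrt e\,d\,\|\T^n\|_2\,|x-x'|^2$. If $g$ is non-random and $X_0,X'_0\sim\pi$, then $E|\Delta_n|^2\le\frac{16}3d\,\tau s^2\|\T^n\|_2$. See Section \ref{pf:init} for the proof.
\end{lem}

\begin{proof}[Proof of the Relaxation Theorem \ref{thm:relax}]
Iterate Lemma \ref{lem:square} in cases (a) and (b), and Lemma \ref{lem:grad} in case (c). This gives $\|\T^n\|_2\le1.01\,e^{-cn/T}$. Now apply Lemma \ref{lem:init}.
\end{proof}

\subsection{Contraction from stationarity alone}

It is noted in \cite{SR} that a one-shot bound does not imply that a stationary distribution exists. For a non-random averaged function with Gaussian noise, the reverse implication holds. No convergence rate has to be assumed.

\begin{thm}\label{thm:stat}
Let $g$ be non-random and averaged with constant $\kappa$, and let the noise be Gaussian with scale $s$. Suppose that a stationary distribution $\pi$ exists. Choose $x_*$ and $r\ge s$ such that $\pi(|x-x_*|>r/4)\le10^{-4}$, and put $V(x)=e^{|x-x_*|/(2r)}$. Then
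$$E_{x,x'}|\Delta_n|^2\le\big(V(x)+V(x')\big)\,|x-x'|^2\exp\Big(-\frac{c\,s^4n}{\kappa^2r^4}\Big),$$
and the chain is geometrically ergodic.
\end{thm}

By translating, scaling and at most doubling $r$, we may assume that $x_*=0$, $s=1$ and $r$ is an integer. The next lemma uses this normalization.

\begin{lem}[Drift condition]\label{lem:drift}
For every integer $j\ge0$, $P^{jr^2}V\le e^{-j/8}V+13$. See Section \ref{pf:drift} for the proof.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:stat}]
We combine Lemmas \ref{lem:turn} and \ref{lem:drift} as in the weak Harris theorem of \cite{HMS}. In this proof let $N=2500r^2$, $\delta=1/(212\kappa^2N)$ and $W_n=V(X_n)+V(X'_n)$. Lemma \ref{lem:drift} gives $EW_N\le W_0/4+26$. We claim that
\begin{equation}\label{eq:harris}
E_{x,x'}\big[|\Delta_N|^2(1+\delta W_N)\big]\le(1-\delta)\,|x-x'|^2(1+\delta W_0).
\end{equation}

If $W_0\ge104$, then $EW_N\le W_0/2$. The claim follows because $|\Delta_N|\le|x-x'|$.

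If $W_0<104$, then $|x|,|x'|\le10r$. Since $|z|^2\le8r^2V(z)$, we also have $E|X'_N|^2\le312r^2$. By \eqref{eq:renyi} and Cauchy--Schwarz,
$$|E\Delta_N|^2\le\big(e^{|x-x'|^2/N}-1\big)312r^2\le\frac{624r^2}N|x-x'|^2\le\frac14|x-x'|^2 .$$
By \eqref{eq:block}, the left side of \eqref{eq:harris} is at most $(1-53\delta+52\delta)|x-x'|^2$. This proves the claim.

Iterating \eqref{eq:harris} gives the stated bound. Lemma \ref{lem:drift} also implies $\pi(V)\le13$, so the one-shot bound \eqref{eq:oneshot} can be integrated over $x'\sim\pi$. This gives geometric ergodicity.
\end{proof}

\subsection{Langevin algorithms}

\begin{exmp}[Unadjusted Langevin algorithm]
Let $f$ be convex with $e^{-f}$ integrable, and suppose that $h\nabla f$ is $1$-Lipschitz. Let
$$X_n=X_{n-1}-h\nabla f(X_{n-1})+\sqrt{2h}\,Z_n .$$
Place a minimizer of $f$ at the origin. Then $|g(x)|^2\le\langle g(x),x\rangle\le|x|^2-h(f(x)-f(0))$. Since $f(x)\to\infty$ as $|x|\to\infty$, Foster's criterion with the function $|x|^2$ gives a stationary distribution. By Theorem \ref{thm:stat}, common random numbers contract geometrically for every such $f$ and $h$. If the relaxation time $\tau$ of the algorithm is finite, they contract at rate $\exp(-c\tau^{-3/2})$ or faster. The step size need not decrease with $d$, so $\pi$ may be far from the density proportional to $e^{-f}$.
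\end{exmp}

\begin{exmp}[Projected Langevin algorithm]
Let $K$ be a compact convex set of diameter $\varrho$. Let $g(x)=\Pi_Kx-h\nabla f(\Pi_Kx)$, where $f$ is convex and $h\nabla f$ is $1$-Lipschitz, and let $s=\sqrt{2h}$. Then $\Pi_KX_n$ is the projected Langevin algorithm. Inequality \eqref{eq:renyi} gives $\tmix\le\varrho^2/h+2$, which is the order found in \cite{AT}. Thus \eqref{eq:relax} holds with $T=(1+\varrho^2/h)^{3/2}$. This includes $f=0$, for which $g$ is the identity on $K$.
\end{exmp}

We do not know whether the exponents in cases (b) and (c) are optimal. The next section shows that the exponent in case (a) is.

\section{A chain that mixes by folding}\label{sec:fold}

\begin{thm}[Folding Theorem]\label{thm:fold}
For every sufficiently large integer $m$, there are a compact convex set $K\subset\R^3$ and random convex functions $f_\theta$ on a neighbourhood of $K$, with $1$-Lipschitz gradients, for which the following hold. Consider the chain \eqref{eq:chain} with
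$$g(\theta,x)=\Pi_Kx-\nabla f_\theta(\Pi_Kx)$$
and Gaussian noise with scale $1$.
\begin{enumerate}
\item \textbf{Averaging:} The chain is averaged with constant $\sqrt2$, and the range of $g$ has diameter at most $m^{32}$.
\item \textbf{Fast mixing:} For all $n$, $\ \sup_x\|P^n(x,\cdot)-\pi\|\le2\exp\big(-cn/(m\log m)\big)$.
\item \textbf{Slow contraction:} There are $x,x'$ with $|x-x'|=1$ such that for all $n$,
$$E_{x,x'}|\Delta_n|\ge\tfrac34\exp(-27n/m^2).$$
\end{enumerate}
\end{thm}

For this chain $\tmix$ and $\tau$ are $O(m\log m)$, while $L$ and $\log(4\sigma/s)$ are $O(\log m)$. However, $\tcrn\ge m^2/100$. Theorems \ref{thm:converse} and \ref{thm:relax}(a) are therefore sharp up to logarithmic factors. Since part 3 holds for all $n$, the loss affects the geometric rate itself. Contracting over several steps, or after a longer common burn-in, does not remove it.

\subsection{The construction}

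Projections onto a half-plane that turns by $\pi/m$ at each step will sweep the negative horizontal axis onto the positive one. Lengths are multiplied only by $\cos^m(\pi/m)=1-O(1/m)$. So $m$ projections almost perform the fold $u\mapsto|u|$. A few random shifts, each followed by a fold, mix the line while barely contracting it. A third coordinate acts as a clock that orders these operations. The clock behaves like a queue, so a request for a new fold waits until the current fold is finished. Its scale is so large that the whole update is one convex gradient step.

Set
$$R=m^{10},\qquad\Lambda=m^{30},\qquad\eta=m^{-19},\qquad S=2m\lceil4\log m\rceil .$$
Write points of $\R^3$ as $x=(Ru,\Lambda w)$, with $u\in\R^2$ and $w\in\R$, and let
$$K=\{|u|\le2,\ -1\le w\le S+1\}.$$
Let $\theta=(a,\zeta)$, where $a\sim\mathrm{Bernoulli}(1/(4m))$ and $\zeta\sim\mathrm{Unif}[0,1]$ are independent. A step with $a=1$ is an \emph{arrival}. The clock map is
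$$k_a(w)=\min\{(w-1)_++ma,\ S\}.$$
It is non-decreasing and $1$-Lipschitz, and it is constant on $(-\infty,1]$.

For $0\le j\le m$, let $e_j$ be the unit vector at angle $\pi-j\pi/m$, and let $\nu_j$ be $e_j$ rotated anticlockwise by $\pi/2$. Put $\clip(u)=\min\{(u_1)_+,1\}$. For each integer $i$, define a map of the plane by
$$p_i(u)=\begin{cases}
(\clip(u),\,0)& i\le0\quad\text{(a \emph{rest})},\\
(\clip(u)-\zeta,\,0)& i>0,\ i\equiv0\bmod m\quad\text{(a \emph{shift})},\\
u-\langle u,\nu_j\rangle_+\,\nu_j& i>0,\ i\equiv-j\bmod m,\ 0<j<m\quad\text{(\emph{turn} $j$)}.
\end{cases}$$
Each $p_i$ is $1$-Lipschitz and equals $\nabla\Phi_i$ for a convex function $\Phi_i$ with $\Phi_i(0)=0$.

Fix a smooth function $\chi\ge0$ that equals $1$ on $[-\frac14,\frac14]$, vanishes outside $[-\frac34,\frac34]$, and satisfies $\sum_i\chi(w-i)=1$. Define
\begin{align*}
\Psi_\theta(x)&=R^2\sum_i\chi(w-i)\Phi_i(u)+\Lambda^2\int_0^wk_a(v)\,dv,\\
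f_\theta(x)&=\frac{|x|^2}2-\frac{\Psi_\theta(x)+\eta|x|^2/2}{1+2\eta}.
\end{align*}

\subsection{Properties of the chain}

The following lemmas hold for all sufficiently large $m$.

\begin{lem}[Averaging condition]\label{lem:convex}
On $\{|u|<3\}$, each $f_\theta$ is convex with a $1$-Lipschitz gradient. Part 1 of Theorem \ref{thm:fold} holds. See Section \ref{pf:convex} for the proof.
\end{lem}

\begin{lem}[Slow contraction]\label{lem:slow}
Let $x=(R/2,0,0)$ and $x'=x+(1,0,0)$. With probability at least $(1-6/m)^{\lceil n/m\rceil}$, we have $|\Delta_n|\ge(1-20/m^2)^n$. See Section \ref{pf:slow} for the proof.
\end{lem}

\begin{lem}[Fast mixing]\label{lem:fast}
There is a universal $c_0\in(0,\frac12)$ such that $\|P^{5S}(x,\cdot)-P^{5S}(x',\cdot)\|\le1-c_0$ for all $x,x'$. See Section \ref{pf:fast} for the proof.
\end{lem}

\begin{proof}[Proof of the Folding Theorem \ref{thm:fold}]
Part 1 is Lemma \ref{lem:convex}. By Lemma \ref{lem:fast}, there is a unique stationary distribution and $\|P^n(x,\cdot)-\pi\|\le(1-c_0)^{\lfloor n/(5S)\rfloor}$. This gives part 2. By Lemma \ref{lem:slow},
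$$E_{x,x'}|\Delta_n|\ge(1-6/m)^{1+n/m}(1-20/m^2)^n ,$$
which gives part 3 for large $m$.
\end{proof}

\section{Appendix}\label{sec:appendix}

\subsection{Propositions on averaged functions and Gaussian noise}\label{pf:props}

\begin{proof}[Proof of Proposition \ref{prop:jac}]
At a point of differentiability, $A=(1-\alpha)I+\alpha Q$, where $Q$ has operator norm at most one. Hence the linear map $A^T$ is also averaged with constant $\kappa$. Summing \eqref{eq:avg} over the columns of $W$ gives \eqref{eq:jacavg}.

For part 2, first suppose that $p_1,p_2$ are smooth. Their Jacobians are symmetric with eigenvalues in $[0,1]$. Averaging a Jacobian along a segment shows that each $p_i$ satisfies \eqref{eq:avg} with $\kappa=1$. By Cauchy--Schwarz, the composition satisfies it with $\kappa^2=2$.

Write $A^T=(I-H_2)(I-H_1)$ with symmetric $0\le H_i\le I$. Put
$$a_W=|H_1^{1/2}W|,\qquad b_W=|H_2^{1/2}(I-H_1)W| .$$
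Since $I-(I-H_i)^2\ge H_i$, we have $a_W^2+b_W^2\le q_A(W)$. Also $W-A^TW=H_1W+H_2(I-H_1)W$ and $|H_2^{1/2}U|\le a_U+b_U$. Therefore
$$|\langle U,W-A^TW\rangle|\le a_Ua_W+b_Ub_W+a_Ub_W\le q_A(U)+q_A(W).$$

Since $q_A$ is concave in $A$, the matrices $A$ that satisfy this bound for all $U,W$ form a closed convex set. In the general case, mollify $p_1$ and $p_2$. The compositions converge locally uniformly to $g$, and their Jacobians converge weakly. So \eqref{eq:avg} passes to the limit, and the Jacobian of $g$ lies in that convex set almost everywhere. Replacing $(U,W)$ by $(\lambda U,W/\lambda)$ and optimizing over $\lambda>0$ gives \eqref{eq:sector}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
For a fixed sequence of $k$ maps that are $1$-Lipschitz, each followed by $N(0,s^2I_d)$ noise, \cite{FMTT} shows that the R\'enyi divergence of order $p$ between the outputs from $x$ and $y$ is at most $p|x-y|^2/(2ks^2)$. Take $p=2$. The left side of \eqref{eq:renyi} is jointly convex in the two laws, so we may average over $\theta_1,\dots,\theta_k$.

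For part 2, let $Gf(y)=Ef(y+sZ)$. Then $s\nabla Gf(y)=E[Zf(y+sZ)]$, and Bessel's inequality gives $s^2|\nabla Gf(y)|^2\le\Var f(y+sZ)$. Since $Pf(x)=E\,Gf(g(\theta,x))$ and $g(\theta,\cdot)$ is $1$-Lipschitz, almost every $x$ satisfies
$$s^2|\nabla Pf(x)|^2\le\Var(f(X_1)\mid X_0=x).$$
Integrate this with respect to $\pi$.

For part 3, let $f$ be bounded and Lipschitz. The gradient of $f(X_\tau)$ with respect to each $Z_k$ has norm at most $s|\nabla f(X_\tau)|$ almost surely. With $X_0\sim\pi$, the Gaussian Poincar\'e inequality \cite{BGL} gives
$$\Var_\pi f=E\Var(f(X_\tau)\mid X_0)+\Var_\pi P^\tau f\le\tau s^2\|\nabla f\|_2^2+\tfrac14\Var_\pi f .$$
Truncation extends the result to all Lipschitz $f$.
\end{proof}

\subsection{Lemmas for processes with Gaussian noise}

In the first three proofs the chain is stationary. Scalar inequalities are applied to matrix-valued functions entry by entry.

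\subsubsection{Proof of Lemma \ref{lem:mean}}\label{pf:mean}

\begin{proof}
Let $\ell(x)=B^Tx$ and $v_k=\|P^k\ell-\pi(\ell)\|_2^2$. Then $v_k\le4^{-\lfloor k/\tau\rfloor}\sigma^2|B|^2$. Each $X_{k-1}$ has a density and is independent of $\theta_k$, so the chain rule applies almost surely. The gradients of the components of $P^k\ell$ are thus the columns of $E[J_k^TB\mid X_0]$. By Jensen's inequality and \eqref{eq:smooth},
$$s^2|\bar J_k^TB|^2\le v_{k-1}-v_k .$$
In case (a), take $k=N$, for which $v_{k-1}\le s^2|B|^2/4$. In cases (b) and (c), sum over $k\le6\tau$ and use $\sigma^2\le\frac43\tau s^2$. Some $k$ then has $|\bar J_k^TB|^2\le\frac29|B|^2$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:square}}\label{pf:square}

\begin{proof}
Let $\|M\|_2=1$, $\delta=1-\|\T^NM\|_2^2$ and $\epsilon=\kappa\sqrt{2N\delta}$. It is enough to show that $\epsilon>1/20$. Suppose instead that $\epsilon\le1/20$.

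We can pass from $M(X_N)$ to $J_N^TM(X_N)J_N$ in $2N$ steps. First multiply on the left by $A_N^T,\dots,A_1^T$, and then on the right by $A_N,\dots,A_1$. By \eqref{eq:jacavg}, applied to columns or to rows, each step satisfies the hypothesis of Lemma \ref{lem:turn}. By Jensen's inequality, $E|J_N^TM(X_N)J_N|^2\ge1-\delta$. Hence every matrix $W$ in this sequence satisfies
\begin{equation}\label{eq:close}
E|W-M(X_N)|^2\le\epsilon^2 .
\end{equation}

\textbf{The function $M$ is nearly constant.} Let $B=\pi(M)$ and $\rho=\|M-B\|_2$, so that $|B|^2=1-\rho^2$. Apply \eqref{eq:close} to the last matrix and condition on $X_0$. This gives $\|P^NM\|_2\ge1-\delta-\epsilon$. Since $N\ge\tau$, we also have $\|P^NM\|_2^2\le1-\frac34\rho^2$. Thus $\rho^2\le\frac83(\delta+\epsilon)$. As $\delta\le\epsilon^2/2$, it follows that $\rho\le0.37$ and $|B|\ge0.92$.

\textbf{A constant matrix cannot survive.} Take $k$ from Lemma \ref{lem:mean} for this $B$, and let $J=A_N\cdots A_{N-k+1}$. By stationarity $EJ=\bar J_k$. Applying \eqref{eq:close} to $W=J^TM(X_N)$ gives
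$$\tfrac12|B|\le|B-\bar J_k^TB|\le E|M(X_N)-W|+E|J^T(M(X_N)-B)|\le\epsilon+\rho\le0.42 .$$
This contradicts $|B|\ge0.92$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:grad}}\label{pf:grad}

\begin{proof}
Here $N=6\tau$, we may take $\kappa^2=2$, and $\T M=A^T(PM)A$, where $A(x)$ is the Jacobian of $g$. By density it is enough to consider bounded $M$ with $\|M\|_2=1$. Put $M_j=\T^jM$ and $\delta=1-\|M_{2N}\|_2^2$. We must show that $\delta\ge1/(100\sqrt N)$, so we may assume that $\delta\le1/100$.

\textbf{Choose a step with small loss.} There is $j<N$ with $\|M_j\|_2^2-\|M_{j+1}\|_2^2\le\delta/N$. Let $F=PM_j$ and $B=\pi(F)$. This loss is the sum of the two non-negative terms
$$\|M_j\|_2^2-\|F\|_2^2\qquad\text{and}\qquad\|F\|_2^2-\|A^TFA\|_2^2 .$$
The first term, together with \eqref{eq:smooth} and \eqref{eq:poincare}, gives
\begin{equation}\label{eq:F1}
\|F-B\|_2^2\le\frac{4\tau}3\cdot\frac\delta N=\frac{2\delta}9 .
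\end{equation}
The second term, together with \eqref{eq:jacavg} and Lemma \ref{lem:turn}, gives
\begin{equation}\label{eq:F2}
\int q_A(F)\,d\pi\le\frac\delta N\le\frac\delta6,\qquad\|M_{j+1}-F\|_2^2\le\frac{4\delta}N\le\frac{2\delta}3 .
\end{equation}
Consequently $\|M_{j+1}-B\|_2\le1.3\sqrt\delta$ and $1-\frac{11}9\delta\le|B|^2\le1$.

\textbf{The component along $B$ changes slowly.} Define $W_0=M_{j+1}(X_N)$ and $W_i=A(X_{N-i})^TW_{i-1}$ for $1\le i\le N$. Let $q_i=E|W_{i-1}|^2-E|W_i|^2$. Since
$$E|W_N|^2\ge E|W_NJ_N|^2\ge\|M_{j+1+N}\|_2^2\ge1-\delta,$$
we have $\sum_iq_i\le\delta$.

Split $B$ as $F(X_{N-i})+(B-F(X_{N-i}))$. Use \eqref{eq:sector} and \eqref{eq:F2} for the first part, and \eqref{eq:jacavg} and \eqref{eq:F1} for the second. This gives
$$|E\langle B,W_{i-1}-W_i\rangle|\le\Big(2\sqrt{\delta/6}+\sqrt2\sqrt{2\delta/9}\Big)\sqrt{q_i}\le1.5\sqrt{\delta q_i}.$$
By Cauchy--Schwarz, every $k\le N$ satisfies
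\begin{equation}\label{eq:slowB}
E\langle B,W_0-W_k\rangle\le1.5\,\delta\sqrt N .
\end{equation}

\textbf{Compare with the mean of the Jacobian.} Take $k$ from Lemma \ref{lem:mean} for $B$. Replacing $W_0$ by $B$ changes each of $EW_0$ and $EW_k$ by at most $1.3\sqrt\delta$. Hence
$$E\langle B,W_0-W_k\rangle\ge\langle B,B-\bar J_k^TB\rangle-2.6\sqrt\delta\ge\tfrac12|B|^2-2.6\sqrt\delta\ge0.23 .$$
Together with \eqref{eq:slowB}, this gives $\delta\ge0.15/\sqrt N$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:init}}\label{pf:init}

\begin{proof}
Let $f(y)=E[|J_n|^2\mid X_0=y]=\tr(\T^nI_d)(y)$. Then $\|f\|_2\le d\,\|\T^n\|_2$.

Let $z$ lie on the segment from $x$ to $x'$. By \eqref{eq:renyi} and Cauchy--Schwarz,
$$(P^{n_0}f(z))^2e^{-|z-y|^2/(n_0s^2)}\le P^{n_0}(f^2)(y).$$
By convexity, $\int|z-y|^2\pi(dy)\le n_0s^2$. Integrating over $y\sim\pi$ and using Jensen's inequality gives $P^{n_0}f(z)\le\sqrt e\,\|f\|_2$.

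Run the whole segment with common random numbers. At time $n_0\ge1$ its image is a Lipschitz curve on $[0,1]$ with speed at most $|x-x'|$, and each point of this curve has a density. By Rademacher's and Fubini's theorems, the chain rule applies to the next $n$ steps at almost every parameter value, almost surely. Bounding $|\Delta_{n_0+n}|$ by the length of the final curve gives
$$E|\Delta_{n_0+n}|^2\le|x-x'|^2\int_0^1P^{n_0}f(x+t(x'-x))\,dt .$$
This proves the first claim.

For the second, let $\varphi$ be the random $1$-Lipschitz map $X_0\mapsto X_n$. Given the noise, $E|\varphi(X_0)-\varphi(X'_0)|^2\le4\|\varphi-\pi(\varphi)\|_2^2$. Apply \eqref{eq:poincare} to $\varphi$ and average over the noise. This gives $E|\Delta_n|^2\le\frac{16}3\tau s^2\pi(f)$, and $\pi(f)\le\|f\|_2$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:drift}}\label{pf:drift}

\begin{proof}
Let $H=\{|x|>r/4\}$, and start the chain at a point $y$ with $|y|\le r$. For $z\notin H$, inequality \eqref{eq:renyi} gives $P^{r^2}(y,H)^2\le e^{25/16}P^{r^2}(z,H)$. Integrating over $z\notin H$ with respect to $\pi$ shows that $p=P^{r^2}(y,H)$ satisfies $p^2\le5\cdot10^{-4}$.

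The variable $Y=|X_{r^2}|$ is an $r$-Lipschitz function of $(Z_1,\dots,Z_{r^2})$. Its variance is therefore at most $r^2$, and Cantelli's inequality gives
$$EY\le r/4+r\sqrt{p/(1-p)}\le r/2 .$$
Gaussian concentration \cite{BGL} now gives $Ee^{Y/(2r)}\le e^{1/4+1/8}$.

For an arbitrary starting point $x$, let $y$ be its projection onto the ball of radius $r$. With common random numbers, the chain from $x$ has norm at most $(|x|-r)_++Y$ at time $r^2$. Hence $P^{r^2}V\le e^{-1/8}V+e^{3/8}$. Iterate this and use $e^{3/8}/(1-e^{-1/8})<13$.
\end{proof}

\subsection{Lemmas for the Folding Theorem}

\subsubsection{Proof of Lemma \ref{lem:convex}}\label{pf:convex}

\begin{proof}
The gradient of $\Psi_\theta$ is locally Lipschitz. Almost everywhere, its Hessian in the variable $x$ is
$$\begin{pmatrix}\sum\chi\nabla p_i&0\\0&k_a'\end{pmatrix}
+\begin{pmatrix}0&\frac R\Lambda\sum\chi'p_i\\[2pt]\frac R\Lambda\sum\chi'p_i^T&\frac{R^2}{\Lambda^2}\sum\chi''\Phi_i\end{pmatrix},$$
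where $\chi$ and its derivatives are evaluated at $w-i$. The first matrix has eigenvalues in $[0,1]$. Each sum has at most two non-zero terms, and $p_i$ and $\Phi_i$ are uniformly bounded on $\{|u|<3\}$. So on this set the second matrix has norm $O(m^{-20})$, which is at most $\eta$.

It follows that
$$x-\nabla f_\theta(x)=\frac{\nabla\Psi_\theta(x)+\eta x}{1+2\eta}$$
has a symmetric Jacobian with eigenvalues in $[0,1]$ on the convex set $\{|u|<3\}$. This proves the claims about $f_\theta$. As in Proposition \ref{prop:jac}, this map and $\Pi_K$ each satisfy \eqref{eq:avg} with $\kappa=1$, so $g$ is averaged with constant $\sqrt2$. Finally, $|g|=O(\Lambda S)=o(m^{32})$.
\end{proof}

We record the form of one step $(u,w)\mapsto(u^+,w^+)$ for use in the remaining proofs. Write the noise as $Z=(Z^u,Z^w)\in\R^2\times\R$. If $|w-i|\le\frac14$ for an integer $0\le i\le S$, then
\begin{equation}\label{eq:step}
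u^+=\frac{p_i(u)+\eta u}{1+2\eta}+\frac{Z^u}R,\qquad w^+=\frac{k_a(w)+\eta w}{1+2\eta}+\frac{Z^w}\Lambda ,
\end{equation}
where $u$ is first projected onto the disc of radius $2$. If $|Z|\le m$, then
\begin{equation}\label{eq:err}
|u^+-p_i(u)|\le m^{-8},\qquad|w^+-k_a(w)|\le m^{-17}.
\end{equation}
The bound on $w^+$ in \eqref{eq:err} holds at every state. Indeed, $\Pi_K$ does not change $k_a(w)$, and the only additional term is $(R/\Lambda)^2\sum\chi'\Phi_i=O(m^{-40})$.

We call a solution of $i_n=k_{a_n}(i_{n-1})$ an \emph{ideal clock}. When $i_{n-1}$ is an integer, step $n$ is called a rest, a shift or a turn according to its value. Suppose that an ideal clock starts from $0$ and does not reach $S$. An arrival at a positive value adds $m$ and so does not affect the residue modulo $m$. Therefore every shift is followed by turns $1,\dots,m-1$ in order, and then by a rest or another shift.

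\subsubsection{Proof of Lemma \ref{lem:slow}}\label{pf:slow}

\begin{proof}
Start the ideal clock at $0$. Divide time into \emph{rounds}, each ending when the ideal clock returns to $0$ from a positive value. Every round has at least $m$ steps. Call a round \emph{good} if
\begin{enumerate}
\item it has at most $S$ steps;
\item $|Z_n|\le m$ at each of its steps;
\item at each of its shifts, the number $b=\clip(u)-\zeta$ for the first copy satisfies $1/m\le|b|\le1-1/m$.
\end{enumerate}
The ideal clock does not reach $S$ in a good round, because it falls by at most one per step.

\textbf{Rounds are usually good.} The wait for the first arrival exceeds $S/2$ with probability at most $e^{-S/(8m)}\le1/m$. For the remainder of the round to exceed $S/2$, there must be more than $S/(2m)-1$ arrivals in $S/2$ steps. By Chernoff's bound, this has probability at most
$$\exp\Big(1-\frac S{2m}+\frac{(e-1)S}{8m}\Big)\le\frac e{m^2}.$$
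The probability that $|Z_n|>m$ in one of $S$ steps is $o(1/m)$.

Until the clock reaches $S$, each shift corresponds to one arrival. Each arrival adds $m$ steps, during which $1/4$ further arrivals are expected. So the expected number of these shifts is at most $4/3$. Given the past, a shift violates condition 3 with probability at most $3/m$. Altogether, given the earlier rounds, a round is good with probability at least $1-6/m$.

From now on suppose that the first $\lceil n/m\rceil$ rounds are good.

\textbf{The clocks agree.} By \eqref{eq:err}, the distance between $w$ and the ideal clock grows by at most $m^{-17}$ per step. The accumulated error is erased at each rest, since $k_a$ is constant near $0$. So the distance stays below $1/4$, and \eqref{eq:step} applies throughout. The equation for $w^+$ does not involve $u$, so the two copies always have the same $w$.

\textbf{The copies use the same affine piece.} Define the \emph{ideal position} to be $(\frac12,0)$ until the first shift. Set it to $(b,0)$ at each shift, and move it by the maps $p_i$ between shifts. If $b>0$, the turns do not move it, because $\langle e_m,\nu_j\rangle=-\sin(j\pi/m)<0$. If $b<0$, it equals $|b|\cos^j(\pi/m)\,e_j$ after turn $j$, because $\langle e_{j-1},\nu_j\rangle=\sin(\pi/m)>0$.

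In both cases, just before turn $j$ the ideal position is at distance at least $m^{-2}$ from the line $\langle u,\nu_j\rangle=0$. Just before a rest or a shift, its first coordinate lies in $[1/(2m),\,1-1/m]$.

Consecutive shifts are at most $S+m$ steps apart, and the $u$-coordinates of the copies differ by at most $1/R$. By \eqref{eq:err}, both copies stay within $m^{-6}$ of the ideal position. So at every step they lie in the disc of radius $2$ and in the same affine piece of $p_i$.

\textbf{The difference shrinks slowly.} By \eqref{eq:step}, each step multiplies the planar vector $\Delta$ by $(Q+\eta I)/(1+2\eta)$, where $Q$ is the linear part of that piece. At a rest or a shift, $Q$ is the orthogonal projection onto $\R e_0=\R e_m$. At turn $j$, it is the identity if $b>0$ and the orthogonal projection onto $\R e_j$ if $b<0$. Consecutive lines of projection therefore meet at an angle of at most $\pi/m$.

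We claim that $\Delta$ stays within an angle $\pi/m$ of the most recent line. Initially $\Delta$ lies on $\R e_0$, and steps with $Q=I$ preserve its direction. Before a projection, its angle to the new line is at most $2\pi/m$, and the step multiplies the tangent of this angle by $\eta/(1+\eta)$. This proves the claim by induction. Hence each step multiplies $|\Delta|$ by at least $(1-\eta)\cos(2\pi/m)\ge1-20/m^2$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:fast}}\label{pf:fast}

\begin{proof}
We construct a coupling that meets by time $5S$ with probability bounded below. The copies share all arrival variables. They also share $\zeta_n$ and $Z_n$, except at one step that is determined by the arrivals.

\textbf{Empty the queue.} Start an ideal clock from each of the two initial values of $w$. From time $1$ on, both lie between $0$ and the ideal clock started from $S+1$. Let $t$ be the first time that this upper clock equals $0$. If $t>4S$, then the first $4S$ steps contain more than $(3S-1)/m$ arrivals, whereas the mean number is $S/m$. So $t\le4S$ with probability at least $1/2$. From time $t$ on, the ideal clocks agree and are integers.

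Require also that steps $t+1,\dots,t+3m$ contain exactly two arrivals, both among steps $t+2,\dots,t+m$. The conditional probability of this tends to $e^{-3/4}/32$ as $m\to\infty$. Condition on an arrival sequence with these properties. Then steps $t+1$ and $t+2$ are rests, and two shifts follow by time $t+3m\le5S$.

With probability $1-o(1)$, we have $|Z_n|\le m$ at all steps before the second of these shifts. Assume this. By \eqref{eq:err}, both values of $w$ stay within $1/4$ of their ideal clocks, so \eqref{eq:step} applies after time $t$.

\textbf{Match the third coordinates.} At time $t$, the third coordinates of the copies differ by at most $\Lambda$. By \eqref{eq:step}, each of the two rests multiplies this difference by at most $\eta$, and later steps do not increase it. It is therefore at most $\Lambda\eta^2=m^{-8}$.

\textbf{Match the planar coordinates.} With probability $1/2$, the first shift has $\zeta\in[\frac14,\frac34]$. Both copies then have $|u|\le\frac34+m^{-8}$. The turn maps do not increase $|u|$. So just before the second shift, $\clip(u)$ and $\clip(u')$ both lie in $[0,\frac45]$.

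At the second shift, couple $\clip(u)-\zeta$ and $\clip(u')-\zeta'$ maximally. They agree with probability at least $1/5$. In that case the two values of $g$ differ by at most $4\eta R+m^{-8}\le2m^{-8}$. A maximal coupling of the two Gaussian transitions at this step then makes the copies equal with probability at least $1/2$. They stay equal afterwards.

The overall probability of meeting is bounded below by a universal constant, which proves the lemma.
\end{proof}

\end{document}
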